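# Ratio consistency of the refined half-space depth: A short proof by monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical half-space depth vanishes outside the convex hull of the sample. Einmahl, Li and Liu (2015) corrected this by extrapolating the tail of every projection of the data. They showed that, under multivariate regular variation, the resulting estimator is uniformly ratio consistent far beyond the hull. We give a short, elementary proof of their theorem under the same conditions. The main observation is that, for a given estimate of the tail index, the extrapolated tail estimator is monotone in the data. All projections can therefore be enclosed between finitely many univariate samples, each of which is handled by Kolmogorov's inequality. No theory of set-indexed empirical processes is needed.

## 1. Introduction

The half-space depth of Tukey (1975) orders the points of $\mathbb R^d$ from the center of a distribution outward. Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. random vectors in $\mathbb R^d$ and let $\Theta$ be the Euclidean unit sphere. The depth of $\mathbf x$ is

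$$
D(\mathbf x)=\inf_{\mathbf u\in\Theta}S_{\mathbf u}(\mathbf u^T\mathbf x),\qquad\text{where } S_{\mathbf u}(w)=\mathbb P(\mathbf u^T\mathbf X_1\ge w).
$$

Replacing probabilities by relative frequencies gives the empirical depth $D_n$. This estimator is uniformly consistent [Donoho and Gasko (1992)], but it cannot resolve depths below $1/n$. Einmahl, Li and Liu (2015) introduced a refined estimator $R_n$, in which the $k$ largest observations of each projection are replaced by a fitted Pareto tail. Their main result, Theorem 2 of that paper, states that $R_n/D\to1$ in probability, uniformly on $\{D\ge\delta_n\}$, for levels $\delta_n$ of smaller order than $1/n$.

The difficulty lies in the uniformity over directions. The original proof first shows that the tails of the projections, and then their quantile functions, obey power laws uniformly in $\mathbf u$. It next bounds the probability of the union of all half-spaces of small mass, in order to apply the ratio theorem of Alexander (1987) for Vapnik–Chervonenkis (VC) classes. From this it derives uniform control of the intermediate order statistics. Finally, it treats central and outlying points separately and joins the two regions using properties of $D_n$. The classical relative VC inequality is not a direct substitute for Alexander's theorem, since it would require $k/\log n\to\infty$.

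Related later work includes He and Einmahl (2017), who estimate extreme depth regions, and Clémençon et al. (2026), who propose a different depth for heavy-tailed data. Singha, Kratz and Vadlamani (2025) study $D_n/D$ inside the data hull, again through Alexander's theorem. We know of no other proof of the theorem on $R_n$.

Our purpose is to derive this theorem from a univariate statement. If $\|\mathbf u-\mathbf v\|\le\eta$, then

$$
\mathbf v^T\mathbf X_i-\eta\|\mathbf X_i\|\ \le\ \mathbf u^T\mathbf X_i\ \le\ \mathbf v^T\mathbf X_i+\eta\|\mathbf X_i\|,\qquad i=1,\dots,n. \tag{1}
$$

The refined tail estimator, including its random threshold and its extrapolated part, preserves these inequalities. For small $\eta$, the survival functions of the two outer variables have ratio close to 1 on the whole line. Since $\Theta$ is compact, it then suffices to study a finite number of univariate samples, and this number does not depend on $n$.

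Finite bracketing is the classical device of Blum (1955) and DeHardt (1971), and brackets of the form (1) are standard; see van der Vaart (1998), Examples 19.7 and 19.8. Burr and Fabrizio (2017) use a reduction to univariate families to bound the absolute error of $D_n$. What we add is to bracket the refined estimator itself, in relative error, rather than the empirical measure.

Section 2 defines the estimator and states the results. Section 3 comments on the argument, and Section 4 contains the proofs.

## 2. Methodology and main results

Fix $\alpha>0$. Throughout, the positive integers $k=k_n<n/2$ and the levels $\delta_n\in(0,1/2)$ satisfy

$$
k\to\infty,\qquad k/n\to0,\qquad n\delta_n\to0,\qquad \log(n\delta_n)/\sqrt k\to0, \tag{2}
$$

as $n\to\infty$, and $\hat\alpha=1/\hat\gamma$ is an estimator with

$$
\sqrt k\,(\hat\gamma-1/\alpha)=O_p(1). \tag{3}
$$

In applications $\hat\gamma$ is computed from the $\|\mathbf X_i\|$. We use nothing about it except (3), so it may depend in any way on the samples considered below.

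### 2.1. Dimension one

Let $Y_1,\dots,Y_n$ be i.i.d. real random variables. Suppose that their survival function $S(w)=\mathbb P(Y_1\ge w)$, which need not be continuous, satisfies

$$
w^\alpha S(w)\to C\in(0,\infty)\qquad\text{as } w\to\infty. \tag{4}
$$

Put $S_n(w)=n^{-1}\#\{i:Y_i\ge w\}$, and take as threshold the $(k+1)$th largest observation, $b=Y_{n-k:n}$. With or without ties,

$$
w\le b\quad\Longleftrightarrow\quad S_n(w)>k/n. \tag{5}
$$

The refined estimator of $S$ is empirical up to $b$ and follows the extrapolation of Weissman (1978) beyond it:

$$
\widehat S(w)=\begin{cases}S_n(w),& w\le b,\\[2pt] \dfrac kn\Big(\dfrac bw\Big)^{\hat\alpha},& w>b.\end{cases} \tag{6}
$$

We use this formula when $b>0$ and $\hat\alpha>0$. The proofs show that, with probability tending to one, this holds simultaneously for all the samples we consider. The definition in the remaining case is therefore immaterial.

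**Proposition 1.** *Under (2), (3) and (4), we have $b\stackrel p\to\infty$ and*

$$
\sup_{w:\,S(w)\ge\delta_n}\left|\frac{\widehat S(w)}{S(w)}-1\right|\stackrel p\to0 .
$$

**Remark 1.** The ingredients of Proposition 1 are well known. For the ratio $S_n/S$ and its martingale property, see Wellner (1978) and Shorack and Wellner (1986). For the extrapolation, see de Haan and Ferreira (2006), Section 4.4; a similar computation appears in the original proof. We prove the proposition in full. It is distinct from Theorem 1 of Einmahl, Li and Liu (2015), which concerns another univariate estimator, for a general extreme value index. That result is neither used nor reproved here.

### 2.2. Higher dimensions

Assume that $\mathbf X_1$ is multivariate regularly varying. That is, there is a measure $\nu$, finite on sets bounded away from the origin, with

$$
\frac{\mathbb P(\mathbf X_1\in tB)}{\mathbb P(\|\mathbf X_1\|\ge t)}\to\nu(B)\qquad\text{as } t\to\infty \tag{7}
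$$

whenever the Borel set $B$ is bounded away from the origin and $\nu(\partial B)=0$. Let $\alpha$ be the tail index, so that $\nu(rB)=r^{-\alpha}\nu(B)$ for $r>0$. The remaining conditions are

$$
t^\alpha\,\mathbb P(\|\mathbf X_1\|>t)\to c\in(0,\infty)\qquad\text{as } t\to\infty, \tag{8}
$$

$$
S_{\mathbf u}\text{ is continuous for each }\mathbf u\in\Theta, \tag{9}
$$

$$
\inf_{\mathbf u\in\Theta}\nu\{\mathbf x:\mathbf u^T\mathbf x\ge1\}>0. \tag{10}
$$

Clearly (8) also holds with $\ge$ in place of $>$.

Let $\widehat S_{\mathbf u}$ be the estimator (6) for the sample $\mathbf u^T\mathbf X_1,\dots,\mathbf u^T\mathbf X_n$, with the same $\hat\alpha$ in all directions. In the notation of Einmahl, Li and Liu (2015), $\widehat S_{\mathbf u}(w)$ is $1-\widehat F_{\mathbf u}(w-)$. Their refined depth is thus

$$
R_n(\mathbf x)=\inf_{\mathbf u\in\Theta}\widehat S_{\mathbf u}(\mathbf u^T\mathbf x).
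$$

**Theorem 1.** *Under (2), (3) and (7)–(10),*

$$
\sup_{\mathbf u\in\Theta}\ \sup_{w:\,S_{\mathbf u}(w)\ge\delta_n}\left|\frac{\widehat S_{\mathbf u}(w)}{S_{\mathbf u}(w)}-1\right|\stackrel p\to0, \tag{11}
$$

*and consequently*

$$
\sup_{\mathbf x\in\mathbb R^d:\,D(\mathbf x)\ge\delta_n}\left|\frac{R_n(\mathbf x)}{D(\mathbf x)}-1\right|\stackrel p\to0. \tag{12}
$$

**Remark 2.** Statement (12) is Theorem 2 of Einmahl, Li and Liu (2015), with the same estimator and the same hypotheses. In particular, $k$ may tend to infinity arbitrarily slowly, and neither $\mathbf X_1$ nor $\nu$ needs a density.

## 3. Concluding remarks

Apart from compactness and dominated convergence, the proof uses two textbook facts.

- *Kolmogorov's inequality for martingales.* If $M_1,\dots,M_m$ is a square integrable martingale, then $\mathbb P(\max_j|M_j|>\varepsilon)\le \mathbb EM_m^2/\varepsilon^2$.
- *Pólya's theorem.* If real random variables converge in distribution to a limit with a continuous distribution function, then their distribution functions, and hence their survival functions, converge uniformly.

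Regular variation is applied to one fixed set at a time, and only finitely many order statistics have to be located. The sole property of depth that enters is its definition as an infimum.

The same argument gives the instance of Alexander's theorem on which the original proof rests. Suppose that $n\delta_n\to\infty$, and use $S_n$ in place of $\widehat S$. Monotonicity in the data is then obvious, and inequality (13) below, with $t=\max\{w:S(w)\ge\delta_n\}$, replaces Proposition 1. Hence (11) holds for the empirical survival functions, and (12) holds for $D_n$.

## 4. Proofs

**Proof of Proposition 1.** By (4), $S$ is positive everywhere. Let $\mathcal F_w$ be generated by the events $\{Y_i\ge s\}$, $s\le w$, $i\le n$. For $w<w'$,

$$
\mathbb P(Y_i\ge w'\mid\mathcal F_w)=\mathbf 1\{Y_i\ge w\}\,S(w')/S(w).
$$

Thus $S_n(w)/S(w)-1$ is a left-continuous martingale in $w$, with second moment at most $1/(nS(w))$. Kolmogorov's inequality, applied on finite grids that end at $t$ and increase to a dense subset of $(-\infty,t]$, gives

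$$
\mathbb P\left(\sup_{w\le t}\left|\frac{S_n(w)}{S(w)}-1\right|>\varepsilon\right)\le\frac1{\varepsilon^2nS(t)}. \tag{13}
$$

Put $t_n=(Cn/k)^{1/\alpha}$. Then $t_n\to\infty$ and $nS(\lambda t_n)/k\to\lambda^{-\alpha}$ for each $\lambda>0$. As $k\to\infty$, (13) shows that $S_n/S\stackrel p\to1$ uniformly on $(-\infty,2t_n]$. In particular, $nS_n(\lambda t_n)/k\stackrel p\to\lambda^{-\alpha}$ for $0<\lambda\le2$. Taking $\lambda$ on either side of 1 and using (5), we get $b/t_n\stackrel p\to1$. Hence $b\stackrel p\to\infty$ and $\mathbb P(b\le2t_n)\to1$, which settles the range $w\le b$.

For $w>b$, since $k/n=Ct_n^{-\alpha}$,

$$
\frac{\widehat S(w)}{S(w)}=\frac{C}{w^\alpha S(w)}\cdot\Big(\frac b{t_n}\Big)^{\alpha}\cdot\Big(\frac wb\Big)^{\alpha-\hat\alpha}.
$$

The first two factors tend to 1 in probability, uniformly in $w>b$. For the third, note that $K=\sup_{w>0}w^\alpha S(w)$ is finite, and that $S(w)\ge\delta_n$ implies $w^\alpha\le K/\delta_n$. For such $w>b$, by (2),

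$$
0<\alpha\log\frac wb\le\log\frac K{\delta_nb^\alpha}=\log k-\log(n\delta_n)+O_p(1)=o_p(\sqrt k).
$$

By (3), $\hat\alpha-\alpha=O_p(1/\sqrt k)$, so the third factor also tends to 1 in probability, uniformly in these $w$. $\square$

Two deterministic lemmas carry this result to higher dimensions. The first is the monotonicity of the estimator.

**Lemma 1.** *Let $\widehat S$ and $\widehat S'$ be the estimators (6) for two samples with $Y_i\le Y_i'$ for all $i$, computed with the same $\hat\alpha>0$. If the threshold $b$ of the first sample is positive, then so is the threshold $b'$ of the second, and $\widehat S\le\widehat S'$ on $\mathbb R$.*

**Proof.** We have $S_n\le S_n'$ and $b\le b'$. These inequalities give the claim for $w\le b$ and for $w>b'$, respectively. For $b<w\le b'$, (5) and (6) give $\widehat S(w)\le k/n<\widehat S'(w)$. $\square$

The second lemma says that the brackets (1) are narrow in relative terms. Write $S_{\mathbf v,\eta}$ for the survival function of $\mathbf v^T\mathbf X_1+\eta\|\mathbf X_1\|$.

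**Lemma 2.** *Assume (7)–(10), and fix $\mathbf v\in\Theta$ and $\varepsilon>0$. For some $\eta>0$, both $S_{\mathbf v,\eta}$ and $S_{\mathbf v,-\eta}$ satisfy (4), each with its own constant, and*

$$
S_{\mathbf v,\eta}(w)\le(1+\varepsilon)\,S_{\mathbf v,-\eta}(w)\qquad\text{for all } w\in\mathbb R. \tag{14}
$$

**Proof.** For $|\eta|<1$, put $h_\eta(\mathbf x)=\mathbf v^T\mathbf x+\eta\|\mathbf x\|$ and $B_\eta=\{h_\eta\ge1\}$. The sets $B_\eta$ increase with $\eta$ and lie in $\{\|\mathbf x\|\ge1/2\}$, which has finite $\nu$-measure. The uncountably many sets $\{h_\eta=r\}$, $r\ge1$, are disjoint subsets of $B_\eta$ with measures $r^{-\alpha}\nu\{h_\eta=1\}$. Therefore $\nu\{h_\eta=1\}=0$, and so $\nu(\partial B_\eta)=0$. By (7) and (8),

$$
w^\alpha S_{\mathbf v,\eta}(w)=w^\alpha\,\mathbb P(\mathbf X_1\in wB_\eta)\to c\,\nu(B_\eta)\qquad\text{as } w\to\infty. \tag{15}
$$

As $\eta\to0$, the indicator of $B_\eta$ tends to that of $B_0$ outside the null set $\{h_0=1\}$. By dominated convergence and (10), $\nu(B_\eta)\to\nu(B_0)>0$. Choose $\eta_0\in(0,1)$ with $\nu(B_{\eta_0})<(1+\varepsilon)\nu(B_{-\eta_0})$. The limit in (15) is then positive for all $|\eta|\le\eta_0$, and there is a $w_0$ such that (14) holds for $\eta=\eta_0$ and $w\ge w_0$. Decreasing $\eta$ decreases the left side of (14) and increases the right side. Hence (14) holds on $[w_0,\infty)$ for every $\eta\in(0,\eta_0]$.

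For these $\eta$ and $w<w_0$, we have $S_{\mathbf v,-\eta}(w)\ge S_{\mathbf v,-\eta_0}(w_0)>0$. Moreover, $h_{\pm\eta}(\mathbf X_1)\to\mathbf v^T\mathbf X_1$ as $\eta\downarrow0$, so by (9) and Pólya's theorem $S_{\mathbf v,\eta}-S_{\mathbf v,-\eta}\to0$ uniformly. Thus (14) also holds on $(-\infty,w_0)$ once $\eta$ is small enough. $\square$

**Proof of Theorem 1.** Fix $\varepsilon\in(0,1)$. Around each $\mathbf v\in\Theta$, take the open ball whose radius $\eta$ is given by Lemma 2. Finitely many of these balls cover $\Theta$, say those with centers $\mathbf v_j$ and radii $\eta_j$, $j=1,\dots,m$. Let $S_j^\pm$ and $\widehat S_j^\pm$ be the survival functions and the estimators (6) of the $2m$ samples

$$
\mathbf v_j^T\mathbf X_i\pm\eta_j\|\mathbf X_i\|,\qquad i=1,\dots,n.
$$

Apply Proposition 1 to each of them with the levels $\delta_n/2$, which also satisfy (2). With probability tending to one, $\hat\alpha$ and all $2m$ thresholds are positive, and

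$$
|\widehat S_j^\pm(w)-S_j^\pm(w)|\le\varepsilon S_j^\pm(w)\qquad\text{whenever } S_j^\pm(w)\ge\delta_n/2,
$$

for every $j$ and both signs. We work on this event.

Let $S_{\mathbf u}(w)\ge\delta_n$, and choose $j$ with $\|\mathbf u-\mathbf v_j\|<\eta_j$. By (1) and the two lemmas, the threshold in direction $\mathbf u$ is positive, and

$$
\widehat S_j^-\le\widehat S_{\mathbf u}\le\widehat S_j^+,\qquad S_j^-\le S_{\mathbf u}\le S_j^+\le(1+\varepsilon)S_j^-.
$$

In particular $S_j^\pm(w)\ge\delta_n/2$, and therefore

$$
\frac{1-\varepsilon}{1+\varepsilon}\ \le\ \frac{\widehat S_j^-(w)}{S_j^+(w)}\ \le\ \frac{\widehat S_{\mathbf u}(w)}{S_{\mathbf u}(w)}\ \le\ \frac{\widehat S_j^+(w)}{S_j^-(w)}\ \le\ (1+\varepsilon)^2. \tag{16}
$$

Since $\varepsilon$ is arbitrary, this proves (11).

If $D(\mathbf x)\ge\delta_n$, then $S_{\mathbf u}(\mathbf u^T\mathbf x)\ge\delta_n$ for every $\mathbf u\in\Theta$, so (16) applies with $w=\mathbf u^T\mathbf x$ in all directions. Multiplying by $S_{\mathbf u}(\mathbf u^T\mathbf x)$ and taking infima over $\mathbf u$ gives

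$$
\frac{1-\varepsilon}{1+\varepsilon}\,D(\mathbf x)\le R_n(\mathbf x)\le(1+\varepsilon)^2D(\mathbf x),
$$

which proves (12). $\square$
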